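# WORST-CASE LINEAR RATES OF EXPLICIT CONSTANT-COEFFICIENT ALGORITHMS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all explicit iterations with constant real coefficients built from finitely many mappings. Each mapping ranges over the $(1/L)$-cocoercive mappings that vanish at the solution, or over the gradients among them. This covers nonexpansive mappings, contractions, resolvents of equilibrium problems, proximal mappings and gradients of smooth strongly convex functions. Let $w_n$ be the worst error after $n$ steps over all Hilbert spaces, and let $\rho=\lim w_n^{1/n}$. When $\rho>0$, we prove that $w_n/\rho^n$ is bounded by an explicit polynomial in $n$. For rational data, $\rho$ can be approximated within $\varepsilon\max\{1,\rho\}$ in time polynomial in the input length and $1/\varepsilon$. We also prove an alternative for iterations that converge when the mappings are zero. For every $L$, with at most one exception, either a quadratic Lyapunov function proves linear convergence, or there is a nonzero periodic orbit in a finite-dimensional space.

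**Keywords:** equilibrium problem; nonexpansive mapping; cocoercive mapping; rate of convergence; periodic orbit

**2020 AMS Subject Classification:** 47H09, 47J25, 90C22, 90C33

## 1. Introduction-Preliminaries

New algorithms for equilibrium and fixed point problems are often obtained by recombining a few kinds of mappings, and each is then given its own convergence proof. We ask whether a single procedure can read the exact linear rate of such an algorithm from its coefficients.

In what follows, $H$ is a real Hilbert space. Real matrices act on tuples of vectors of $H$ in the usual way, and $H^d$ carries the product inner product. A mapping $F:H\to H$ is *$(1/L)$-cocoercive* if
$$\langle Fx-Fy,x-y\rangle\ge \tfrac1L\|Fx-Fy\|^2,\qquad x,y\in H.$$
The usual building blocks reduce to such mappings; see [1].

- $T$ is $\alpha$-Lipschitzian if and only if $T=\alpha(I-2F)$ with $F$ $1$-cocoercive.
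- The proximal mappings, which include the metric projections $P_C$, are the $1$-cocoercive gradients.
- $f$ is $\mu$-strongly convex with $(\mu+L)$-Lipschitzian gradient if and only if $\nabla f-\mu I$ is a $(1/L)$-cocoercive gradient.

The equilibrium problem for a monotone bifunction $\varphi$ on a closed convex set $C$ asks for $x\in C$ with $\varphi(x,y)\ge0$ for all $y\in C$. Under the standard assumptions, its solutions are the fixed points of a $1$-cocoercive resolvent $T_r$ [4].

Takahashi and Takahashi [18] combined $T_r$ with a nonexpansive mapping and a viscosity step. Marino and Xu [14] put a strongly positive operator $A$ into the viscosity step. Park [16] joined these ideas with the mappings $W_n\to W$ of [17], which are generated by an infinite nonexpansive family:
$$\begin{cases}y_n=\beta_n\gamma f(T_{r_n}x_n)+(I-\beta_nA)W_nP_C(I-s_nB)T_{r_n}x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.1}$$
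Here $\beta_n\to0$, and $B$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive. For $0<s<2(v-u\mu^2)/\mu^2$, the mapping $I-sB$ is a contraction. With such a constant step, and with constant $\alpha_n$ and $r_n$, algorithm (1.1) is thus a vanishing perturbation of the linearly convergent iteration
$$x_{n+1}=\alpha x_n+(1-\alpha)WP_C(I-sB)T_rx_n.$$
Once inertial terms, extrapolation or repeated evaluations are allowed, multiplying Lipschitz constants no longer gives the rate.

We therefore consider the general *scheme*
$$\begin{cases}y_n=\mathsf Cx_n+\mathsf Du_n,\\ u_n^i=F_{\ell(i)}(y_n^i),\quad 1\le i\le m,\\ x_{n+1}=\mathsf Ax_n+\mathsf Bu_n,\end{cases}\tag{1.2}$$
where $x_n\in H^d$ and $y_n,u_n\in H^m$. The four matrices are real, and $\mathsf D$ is strictly lower triangular, so the scheme is explicit. The *label* $\ell(i)$ names the mapping used in the $i$th evaluation, and labels may repeat. Some labels are designated as *gradient labels*.

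An *$L$-orbit* is a solution of (1.2), in some Hilbert space, in which every $F_j$ is $(1/L)$-cocoercive, $F_j0=0$, and $F_j$ is the gradient of a convex function when $j$ is a gradient label. The normalization $F_j0=0$ is obtained by translation whenever each mapping is evaluated at only one point in the stationary state. This is the case for common fixed points. Put
$$w_n(L)=\sup\{\|x_n\|:\ L\text{-orbits with }\|x_0\|\le1\}.$$
The classes of mappings are invariant under $F\mapsto t^{-1}F(t\,\cdot)$. Hence $\|x_n\|\le w_n\|x_0\|$ and $w_{n+k}\le w_nw_k$. The *worst-case rate* is
$$\rho(L)=\lim_n w_n(L)^{1/n}=\inf_n w_n(L)^{1/n}.$$

The performance estimation method of Drori and Teboulle [5] and Taylor, Hendrickx and Glineur [19] expresses $w_n^2$ as the value of a semidefinite program. Lessard, Recht and Packard [13] bounded rates by means of the multipliers of [23,24]. Searches for quadratic Lyapunov functions were developed in [20,22]. These methods bound $\rho$ from above. To our knowledge, no general estimate of their distance from $\rho$ was available, nor even a proof that $\rho$ is computable.

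On the side of divergence, Goujaud, Dieuleveut and Taylor [7,8] searched for cycles. They asked whether divergence forces a cycle [7], and whether the heavy-ball method can have neither a Lyapunov function nor a cycle [9].

The closest earlier theorem is that of Kharitenko and Scherer [12], for one gradient evaluation per step. When the multiplier test fails, they construct loops of arbitrarily large gain in higher dimensions. They obtain a periodic orbit when a certain linear program has value zero. Without the freedom to raise the dimension, the test can fail for stable systems [11].

In this paper we obtain the following results for any number of mappings and evaluations.

1. If $\rho>0$, then $w_n$ exceeds $\rho^n$ by at most an explicit polynomial factor (Theorem 2.1).
2. For rational data, $\rho$ can be approximated in time polynomial in the input length and the inverse accuracy (Corollary 2.2).
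3. As a function of $L$, $w_n$ obeys growth inequalities of Bernstein–Walsh type, and a positive rate is attained by a single orbit (Theorem 2.3).
4. If $\mathsf A$ has spectral radius less than $1$, then for all $L$ but at most one there is a Lyapunov proof of convergence or a finite-dimensional periodic counterexample (Theorem 2.4).

The first and last results are modelled on the theorems of Bochi [3] and Berger and Wang [2] for the joint spectral radius. That quantity, in contrast to $\rho$, is NP-hard to approximate [21].

All our results concern the worst case over all dimensions and over the full classes above. For subclasses, such as metric projections, $\rho$ is only an upper bound. When solutions need not be unique, one has $\rho\ge1$, and we do not study the limit that a viscosity term then selects.

We need five lemmas, of which the first three are standard. A *node* is a pair $a=(k,i)$. It carries the label $\ell(i)$ and the vectors $y_a=y_k^i$, $u_a=u_k^i$. A family of labelled pairs $(y_a,u_a)$ is *$L$-interpolable* if it lies on the graphs of mappings $F_j$ as above. To each label we adjoin a node $*$ with $y_*=u_*=0$.

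**Lemma 1.1** (see [1,19]). *A family, finite or infinite, is $L$-interpolable if and only if the following conditions hold. For nodes $a,b$ with the same non-gradient label,*
$$\langle u_a-u_b,y_a-y_b\rangle\ge\tfrac1L\|u_a-u_b\|^2.\tag{1.3}$$
*For each gradient label there are real numbers $h_a$, with $h_*=0$, such that*
$$h_b\ge h_a+\langle y_a,u_b-u_a\rangle+\tfrac1{2L}\|u_b-u_a\|^2.\tag{1.4}$$
*In that case $0\le h_a\le\langle y_a,u_a\rangle$.*

**Proof.** For (1.3), apply Kirszbraun's theorem to $y_a\mapsto y_a-2u_a/L$.

If $F=\nabla f$ and $f(0)=0$, then (1.4) holds with $h_a=f^*(u_a)$, because $f^*$ is $(1/L)$-strongly convex. Conversely, assume (1.4) and put
$$h(u)=\sup_a\{h_a+\langle y_a,u-u_a\rangle+\tfrac1{2L}\|u-u_a\|^2\}.$$
This function is proper, lower semicontinuous and $(1/L)$-strongly convex, and $y_a\in\partial h(u_a)$. Take $F=\nabla h^*$. The last assertion follows by putting $a=*$ or $b=*$. ∎

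Call a matrix $M$ indexed by nodes other than $*$ *admissible* if:

- its off-diagonal entries are nonpositive, and its row and column sums are nonnegative;
- $M_{ab}=0$ when $a$ and $b$ have different labels;
- its blocks with non-gradient labels are symmetric.

The symmetric part of an admissible matrix is diagonally dominant, hence positive semidefinite.

**Lemma 1.2** (cf. [23]). *On a finite set of nodes, the admissible matrices form a finitely generated cone. A finite family is $L$-interpolable if and only if $\langle u,M(y-u/L)\rangle\ge0$ for every admissible $M$.*

**Proof.** Put $v=y-u/L$. Condition (1.3) says that the pairs $(u_a,v_a)$ of one label form a monotone set. By Rockafellar's theorem, (1.4) is solvable exactly when they form a cyclically monotone set.

These conditions are the inequalities $\sum_a\langle u_a,v_a-v_{\pi(a)}\rangle\ge0$, for transpositions $\pi$ and for all permutations $\pi$, respectively. Their matrices, with the row and column of $*$ deleted, are admissible.

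Conversely, border a block of an admissible matrix by a row and a column for $*$ so that all line sums vanish. The result is a nonnegative multiple of $I$ minus a doubly stochastic matrix. By Birkhoff's theorem it is a nonnegative combination of the matrices above. Transpositions suffice when the block is symmetric. ∎

In the next two lemmas, the $mn$ nodes of the first $n$ steps are numbered in order of evaluation. We regard $x_0\in H^d$ and $u\in H^{mn}$ as *free variables*. The vectors $y\in H^{mn}$ and $x_n$ are given by the two linear equations in (1.2). Thus $y_a$ depends only on $x_0,u_1,\dots,u_{a-1}$.

**Lemma 1.3.** *If $w>w_n(L)$, there is an admissible $M$ with positive row and column sums such that*
$$\|x_n\|^2\le w^2\|x_0\|^2+\langle u,M(u/L-y)\rangle\quad\text{for all }x_0,u.\tag{1.5}$$

**Proof.** Let $M_1,\dots,M_q$ generate the cone, with $M_1=I$. The forms
$$Q_0=\|x_n\|^2-w^2\|x_0\|^2,\qquad Q_j=\langle u,M_j(y-u/L)\rangle$$
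are linear in the Gram matrix of $(x_0,u)$. If all are nonnegative, Lemma 1.2 gives an $L$-orbit with $\|x_n\|\ge w\|x_0\|$. Then $x_0=0$, and so $u=0$.

The image of the Gram matrices of trace one under $(Q_0,\dots,Q_q)$ is therefore a compact convex set that misses the nonnegative orthant. Strict separation gives $\lambda_j\ge0$ with $\sum\lambda_jQ_j$ negative definite. We may increase the $\lambda_j$ slightly to make them all positive. Take $M=\sum_{j\ge1}\lambda_jM_j/\lambda_0$. ∎

Inequality (1.5) is a convergence proof of the familiar kind: a weighted sum of the defining inequalities of the mappings. The next lemma shows that every such proof can be given a definite amount of slack. Triangular factorization of multipliers goes back to [23,24], and exponential weights are used in [13].

**Lemma 1.4.** *Let $w>w_n(1)$, $0<\theta<1$ and $s=(1-\theta)/(1+\theta)$. There is an admissible $M$, with positive definite symmetric part, such that for all $x_0,u,v,v'$,*
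$$\theta^{2mn}\|x_n\|^2\le w^2\|x_0\|^2+\langle u,M((1-s^2)u-y)\rangle,\tag{1.6}$$
$$\langle v,Mv'\rangle\le s^{-1}\langle v,Mv\rangle^{1/2}\langle v',Mv'\rangle^{1/2}.\tag{1.7}$$
*If there are no gradient labels, (1.6) holds with $s$ in place of $s^2$.*

**Proof.** Put $p=mn$, and let $M^{(p)}$ be the matrix of Lemma 1.3 for $L=1$. Eliminate the nodes from last to first:
$$d_k=M^{(k)}_{kk},\qquad M^{(k-1)}_{ab}=M^{(k)}_{ab}-M^{(k)}_{ak}M^{(k)}_{kb}/d_k\quad(a,b<k).$$
A row sum $\sigma_a$ becomes $\sigma_a-M^{(k)}_{ak}\sigma_k/d_k\ge\sigma_a$, and likewise for columns. Signs, blocks and symmetry are preserved. So every $M^{(k)}$ is admissible, and $d_k>0$. Define
$$(\Psi_1v)_k=d_k^{-1/2}\sum_{a\le k}M^{(k)}_{ak}v_a,\qquad(\Psi_2v)_k=d_k^{-1/2}\sum_{b\le k}M^{(k)}_{kb}v_b.$$
These two matrices are lower triangular with the same diagonal $(d_k^{1/2})$. If $M^{(l)}$ is padded with zeros, then
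$$\langle v,M^{(l)}v'\rangle=\sum_{k\le l}\langle(\Psi_1v)_k,(\Psi_2v')_k\rangle.$$
Write $\langle v,v'\rangle_\theta=\sum_k\theta^{2k}\langle v_k,v'_k\rangle$, and define $M_\theta$ by $\langle v,M_\theta v'\rangle=\langle\Psi_1v,\Psi_2v'\rangle_\theta$. Since the weights decrease, $M_\theta$ is a positive combination of the $M^{(l)}$. Hence it is admissible.

Next, put
$$\xi=\tfrac12\big(\Psi_1u+\Psi_2(u-y)\big),\qquad\zeta=\tfrac12\big(\Psi_1u-\Psi_2(u-y)\big),\qquad\zeta_{p+1}=x_n.$$
Both $\zeta_k$ and $\xi_k-d_k^{1/2}u_k$ depend only on $x_0,u_1,\dots,u_{k-1}$. We claim that
$$\sum_{k\le l+1}\|\zeta_k\|^2\le w^2\|x_0\|^2+\sum_{k\le l}\|\xi_k\|^2,\qquad0\le l\le p.\tag{1.8}$$
For $l=p$ this is (1.5). For $l<p$, change $u_{l+1},\dots,u_p$ successively to make $\xi_{l+1}=\dots=\xi_p=0$. No term of (1.8) is affected, so (1.8) again follows from (1.5).

Multiply (1.8) by $\theta^{2l}-\theta^{2l+2}$ for $l<p$ and by $\theta^{2p}$ for $l=p$, and add. This gives
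$$\theta^{2p}\|x_n\|^2\le w^2\|x_0\|^2+\|\xi\|_\theta^2-\theta^{-2}\|\zeta\|_\theta^2,$$
where the norms involve the indices $1,\dots,p$. Since $(1+s)\theta=1-s$, for either choice of sign we have
$$\theta^{-1}\big(\|\xi\|_\theta^2-\|\zeta\|_\theta^2-s\|\xi\pm\zeta\|_\theta^2\big)=\|\xi\|_\theta^2-\theta^{-2}\|\zeta\|_\theta^2+s\|\xi\mp\zeta/\theta\|_\theta^2.$$
Consequently,
$$\theta^{2p}\|x_n\|^2\le w^2\|x_0\|^2+\theta^{-1}\Big(\langle u,M_\theta(u-y)\rangle-s\max\{\|\Psi_1u\|_\theta^2,\|\Psi_2(u-y)\|_\theta^2\}\Big).\tag{1.9}$$

The same argument applies to the inequality $0\le\langle v,M^{(p)}v\rangle$, with $x_0,x_n,y$ replaced by zero. It gives
$$s\|\Psi_1v\|_\theta^2\le\langle v,M_\theta v\rangle,\qquad s\|\Psi_2v\|_\theta^2\le\langle v,M_\theta v\rangle.$$
These inequalities prove positive definiteness, and they give (1.7) for $M_\theta$ by the Cauchy–Schwarz inequality. Combining the second with $\langle v,M_\theta v\rangle\le\|\Psi_1v\|_\theta\|\Psi_2v\|_\theta$ yields
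$$\|\Psi_1v\|_\theta^2\ge s\langle v,M_\theta v\rangle.$$
Substituting this into (1.9) proves (1.6) with $M=M_\theta/\theta$.

Without gradient labels, $\Psi_1=\Psi_2$. Then $\|\Psi_1v\|_\theta^2=\langle v,M_\theta v\rangle$, which gives the stronger form. ∎

For a matrix $M$ on the nodes of $N$ steps and for $z\in\mathbb C$, define
$$V(z)v=(v,zv,\dots,z^{N-1}v),\qquad\hat M(z)=V(z)^*MV(z),\qquad E(z)=\tfrac12\big(\hat M(z)+\hat M(z)^*\big).$$
The matrices $\hat M(z)$ and $E(z)$ have order $m$. The next bound does not depend on $N$ or $M$. The determinant expansion in its proof is of matrix-tree type; compare [6].

**Lemma 1.5.** *Let $M$ be admissible with positive definite symmetric part. Let $R>0$, $R\ne1$ and $\chi=(1+R)/|1-R|$. Then the eigenvalues $\lambda_1(z)\ge\dots\ge\lambda_m(z)>0$ of $E(z)$ satisfy*
$$\lambda_j(z)\le(2\chi^2)^{2m}\lambda_j(z')\qquad\text{whenever }|z|=|z'|=R.$$

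**Proof.** The symmetric part of $M$ is a nonnegative combination of matrices $e_ae_a^T$ and $(e_a-e_b)(e_a-e_b)^T$. Hence $E(z)=Z(z)^*Z(z)$, where each row of $Z(z)$ is a constant multiple of $z^ke_i^T$ or of $z^ke_i^T-z^le_j^T$.

We claim that every minor of $Z$ of order $j$ is a constant times a monomial times at most $j$ binomials $z^k-z^l$. Remove the row constants and use induction on $j$. If some column of the submatrix has at most one entry that is not identically zero, expand along it.

Otherwise every row and column has exactly two such entries, and those in a row are $z^k$ and $-z^l$. The submatrix then splits into cyclic blocks. The determinant of each block is a sum of two signed monomials. It vanishes at $z=1$, where the rows sum to zero, so the two signs are opposite. This proves the claim.

On $|z|=R$, the modulus of a binomial with $k\ne l$ varies by a factor at most $(1+R^{|k-l|})/|1-R^{|k-l|}|\le\chi$. By the Cauchy–Binet formula, the $j$th elementary symmetric function $\sigma_j$ of the eigenvalues varies by a factor at most $\chi^{2m}$. Since
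$$\lambda_1\cdots\lambda_j\le\sigma_j\le2^m\lambda_1\cdots\lambda_j,$$
the product $\lambda_1\cdots\lambda_j$ varies by a factor at most $(2\chi^2)^m$. Finally, $\lambda_j$ is a quotient of two such products. ∎

## 2. Main results

**Theorem 2.1.** *Consider any scheme (1.2) and any $L>0$. Let $r>0$ satisfy $r\ge\rho(L)$, and put*
$$K=1+L\|\mathsf D\|+\frac{2\|\mathsf A\|+L\|\mathsf B\|\|\mathsf C\|}{r}.$$
*Then, for every $n\ge1$,*
$$\rho(L)^n\le w_n(L)\le(3mnK)^{40m(m+d)}\,r^n.\tag{2.1}$$
*In particular, one may take $r=\rho(L)$ when $\rho(L)>0$.*

**Proof.** The first inequality is submultiplicativity. For the second, we start from a convergence proof of unknown length and with unknown weights, and replace it by one whose weights are bounded explicitly.

Replacing $\mathsf B,\mathsf D$ by $L\mathsf B,L\mathsf D$, we may assume $L=1$. Fix $n$ and put
$$\Theta=3mnK\ge3,\qquad\theta=e^{-1/(mn)},\qquad s=\frac{1-\theta}{1+\theta}=\tanh\frac1{2mn}\ge\frac1\Theta.$$
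Choose $R\in\{re^{2/n},re^{4/n}\}$ with $|\ln R|\ge1/n$. Then $\theta^mR>\rho$, and the number $\chi$ of Lemma 1.5 satisfies $\chi\le\coth\frac1{2n}\le\Theta$.

Taking all $F_j=0$ shows that the eigenvalues $\lambda$ of $\mathsf A$ have modulus at most $\rho$. For $|z|=R$ they therefore satisfy $|1-\lambda/z|\ge1-e^{-2/n}\ge1/(3n)$. The nilpotent part of a Schur form of $\mathsf A$ has norm at most $2\|\mathsf A\|$. A finite Neumann series gives
$$\|(I-\mathsf A/z)^{-1}\|\le(3n)^d(1+2\|\mathsf A\|/r)^{d-1}\le\Theta^d.\tag{2.2}$$
Put $G(z)=\mathsf D+\mathsf C(zI-\mathsf A)^{-1}\mathsf B$ and $g=\Theta^{d+1}$. Then $1+\|G(z)\|\le g$ on $|z|=R$.

*Step 1. An inequality on the circle.* Choose $N$ with $w_N<(\theta^mR)^N$. Let $M$ be given by Lemma 1.4 for $N$ steps and $w=(\theta^mR)^N$. For $|z|=R$ and $v\in\mathbb C^m$, apply (1.6) in $H=\mathbb C$ to
$$u_k=z^kv,\qquad x_k=z^k(zI-\mathsf A)^{-1}\mathsf Bv,\qquad y_k=z^kG(z)v.$$
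The terms containing $x_0$ and $x_N$ cancel, and we obtain
$$\operatorname{Re}\langle v,\hat M(z)((1-s^2)I-G(z))v\rangle\ge0.\tag{2.3}$$
Write $E[v]=\langle v,E(z)v\rangle$. From (1.7), after multiplying one vector by a scalar of modulus one,
$$|\langle v,\hat M(z)v'\rangle|\le s^{-1}E[v]^{1/2}E[v']^{1/2}.\tag{2.4}$$

*Step 2. Bounded multipliers.* For $t>0$ put $\Gamma_t(z)=\hat M(z)(\hat M(z)+tI)^{-1}$. We show that $\Gamma_t$ gives a valid inequality along orbits.

Consider sequences indexed by $\mathbb Z$, with inner product $\langle v,v'\rangle_R=\sum_kR^{-2k}\langle v_k,v'_k\rangle$. The transform $\hat v(z)=\sum_kv_kz^{-k}$ is an isometry into $L^2$ of the circle $|z|=R$, with normalized measure. The operator $\mathbf M$ with symbol $\hat M$ satisfies
$$\langle v,\mathbf Mv'\rangle_R=\sum_kR^{-2k}\big\langle(v_k,\dots,v_{k+N-1}),M(v'_k,\dots,v'_{k+N-1})\big\rangle.$$
Let $\omega_a=R^{-2k}$ for $a=(k,i)$. The infinite banded matrix $(\omega_a\mathbf M_{ab})$ is a positive combination of shifts of $M$, so it is admissible.

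Choose $c$ larger than the diagonal entries of $\mathbf M$, and put $\Pi=I-\mathbf M/c$. Then $\Pi$ has nonnegative entries, preserves labels, and satisfies
$$\sum_b\Pi_{ab}\le1,\qquad\sum_a\omega_a\Pi_{ab}\le\omega_b.$$
Also $\omega_a\Pi_{ab}=\omega_b\Pi_{ba}$ for non-gradient labels. These properties pass to every power of $\Pi$, and the Schur test gives $\|\Pi\|\le1$. Hence every finite principal section of $(\omega_a(I-\Pi^j)_{ab})$ is admissible.

Take a $1$-orbit and extend it by zero to negative times. Since $R>\rho$, the sequences $x,y,u$ have finite norm. Lemma 1.2 and a passage to the limit give $\langle u,(I-\Pi^j)(y-u)\rangle_R\ge0$. The operator with symbol $\Gamma_t$ is
$$\mathbf\Gamma_t=I-t(\mathbf M+tI)^{-1}=\sum_{j\ge0}\frac{tc^j}{(c+t)^{j+1}}(I-\Pi^j).$$
Therefore
$$\langle u,\mathbf\Gamma_t(y-u)\rangle_R\ge0\qquad\text{for all }t>0.\tag{2.5}$$

*Step 3. Choice of the parameters $t$.* Put $\Lambda=(2\chi^2)^{2m}$ and $Q=6g/s^4$. Let $[a_1,t_1],\dots,[a_q,t_q]$, in increasing order, be the connected components of
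$$\bigcup_{j=1}^m\big[\lambda_j(R)/(\Lambda Q),\ \lambda_j(R)\Lambda Q\big].$$
Then
$$q\le m,\qquad\prod_{j=1}^q t_j/a_j\le(\Lambda Q)^{2m}.\tag{2.6}$$
By Lemma 1.5, this union contains $[\lambda/Q,\lambda Q]$ for every eigenvalue $\lambda$ of $E(z)$ with $|z|=R$. So no such eigenvalue lies in $(t_j/Q,t_jQ)$.

Fix $z$ on the circle. Let $P_j$ be the spectral projection of $E(z)$ for the eigenvalues larger than $t_j$, and put $P_0=I$. Note that $P_q=0$. Fix $j$ and $v\in\mathbb C^m$, write $t=t_j$, and put
$$v'=t(\hat M^*+tI)^{-1}v,\qquad v''=v-v'.$$
Then $v''=\Gamma_t^*v$ and $\hat M^*v'=tv''$. Thus, for every matrix $Z$,
$$\langle v,\Gamma_tZv\rangle=\langle v'',Zv\rangle=t^{-1}\langle v',\hat MZv'\rangle+\langle v'',Zv''\rangle.\tag{2.7}$$
With $Z=I$ this gives
$$\eta:=\operatorname{Re}\langle v,\Gamma_tv\rangle=E[v']/t+\|v''\|^2.\tag{2.8}$$
In particular $\|v''\|^2\le\operatorname{Re}\langle v'',v\rangle$, so $\|\Gamma_t\|\le1$. With $Z=(1-s^2)I-G$, relations (2.3) and (2.7) give
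$$\operatorname{Re}\langle v,\Gamma_t(I-G)v\rangle\ge s^2\eta-g\|v''\|^2.\tag{2.9}$$

We estimate the two spectral parts of $v''$. For $b=(I-P_j)v''$ we have $E[b]\le(t/Q)\|b\|^2$. By (2.4),
$$t\|b\|^2=\langle v',\hat Mb\rangle\le s^{-1}E[v']^{1/2}(t/Q)^{1/2}\|b\|.$$
Hence $\|b\|^2\le\eta/(s^2Q)$. For the other part,
$$\|P_jv''\|^2\le2\|P_jv\|^2+2E[v']/(tQ)\le2\|P_jv\|^2+2\eta/Q.$$
Together with the choice of $Q$, these estimates yield
$$g\|v''\|^2\le\tfrac12s^2\eta+2g\|P_jv\|^2.$$
The eigenvalues on the range of $P_{j-1}$ are at least $a_j$. So (2.8) also gives
$$\|P_{j-1}v\|^2\le2E[v']/a_j+2\|v''\|^2\le2(t_j/a_j)\eta.$$
Substituting the last two inequalities into (2.9), we arrive at
$$\operatorname{Re}\langle v,\Gamma_{t_j}(I-G)v\rangle\ge\frac{s^2a_j}{4t_j}\|P_{j-1}v\|^2-2g\|P_jv\|^2.\tag{2.10}$$

Now put
$$c_j=\frac1{2g}\prod_{i\le j}\frac{8g\,t_i}{s^2a_i},\qquad\Gamma=\sum_{j=1}^qc_j\Gamma_{t_j}.$$
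The numbers $c_j$ and $t_j$ do not depend on $z$. With the weights $c_j$, the right sides of (2.10) telescope to $\|v\|^2$. Also $\sum c_j\le2c_q$. Using (2.6), we obtain on the whole circle
$$\operatorname{Re}\langle v,\Gamma(I-G)v\rangle\ge\|v\|^2,\qquad\|\Gamma\|\le\kappa:=(8g/s^2)^m(\Lambda Q)^{2m}.\tag{2.11}$$

*Step 4. The estimate for orbits.* For a $1$-orbit,
$$\hat x=(I-\mathsf A/z)^{-1}(x_0+z^{-1}\mathsf B\hat u),\qquad\hat y=G\hat u+\mathsf C(I-\mathsf A/z)^{-1}x_0.$$
The matrix inequalities (2.11) remain valid for vectors with entries in the complexification of $H$. So (2.2), (2.5), (2.11) and Parseval's identity give
$$0\le\langle u,\mathbf\Gamma(y-u)\rangle_R\le\kappa\|\mathsf C\|\Theta^d\|x_0\|\|u\|_R-\|u\|_R^2.$$
Thus $\|u\|_R\le\kappa\|\mathsf C\|\Theta^d\|x_0\|$, and
$$R^{-n}\|x_n\|\le\|x\|_R\le\Theta^d(1+\kappa g)\|x_0\|.$$
Since $R^n\le e^4r^n$ and $2e^4\le\Theta^5$, it follows that $w_n\le\Theta^{2d+6}\kappa r^n$.

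Finally, $8g/s^2\le\Theta^{d+5}$, $\Lambda\le\Theta^{6m}$ and $Q\le\Theta^{d+7}$. The total exponent of $\Theta$ is at most
$$3md+12m^2+19m+2d+6\le40m(m+d).$$
This proves (2.1). ∎

The polynomial factor cannot be dropped, as a Jordan block $\mathsf A$ with $\mathsf B=0$ shows. We have not tried to optimize its degree.

**Corollary 2.2.** *Let $0<\varepsilon<1$.*

(a) *Suppose $\rho=\rho(L)>0$, and let $K$ be the constant of Theorem 2.1 for $r=\rho$. Let $n$ satisfy*
$$40m(m+d)\ln(3mnK)<n\ln(1+\varepsilon),$$
*and put $\bar r=(1+\varepsilon)\rho$. Then*
$$\mathcal V_k=\sum_{j=0}^{n-1}\bar r^{-2j}\|x_{k+j}\|^2\tag{2.12}$$
*satisfies $\mathcal V_{k+1}\le\bar r^2\mathcal V_k$ on every $L$-orbit, and an inequality (1.5) certifies this. For a fixed scheme and fixed $L$, one may take $n=O(\varepsilon^{-1}\ln(2/\varepsilon))$.*

(b) *Given a scheme with rational matrices, a rational $L$ and a rational $\varepsilon$, a deterministic algorithm computes a rational $\tilde\rho$ with*
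$$|\tilde\rho-\rho(L)|\le\varepsilon\max\{1,\rho(L)\}$$
*in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** (a) Theorem 2.1 gives $w_n<\bar r^n$. Apply Lemma 1.3 with $w=\bar r^n$, and note that
$$\bar r^{-2}\mathcal V_{k+1}-\mathcal V_k=\bar r^{-2n}\|x_{k+n}\|^2-\|x_k\|^2.$$

(b) Again assume $L=1$. Let $K_0$ be a rational upper bound, of polynomial bit length, for $K$ at $r=\varepsilon/4$. Choose a polynomially bounded $n$ with $(3mnK_0)^{40m(m+d)/n}\le1+\varepsilon/4$. Theorem 2.1 with $r=\max\{\rho,\varepsilon/4\}$ gives
$$0\le w_n^{1/n}-\rho\le\tfrac\varepsilon2\max\{1,\rho\}.$$
It therefore suffices to compute $w_n$ within $(\varepsilon/4)^n$.

The semidefinite program for $w_n^2$ may have no strictly feasible point, so we relax it. Its variables are the Gram matrix of $(x_0,u)$ and the numbers $h_a$. Let $\upsilon_\delta$ be the maximum of $\|x_n\|^2$ subject to $\|x_0\|^2\le1$ and to (1.3) and (1.4) for distinct nodes, each relaxed by $\delta\in(0,1)$.

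Take a feasible point and put $\tau=\sqrt{2\delta}$. Choose orthonormal vectors $e_a$, $a\ne*$, orthogonal to all the data, and replace
$$(y_a,u_a,h_a)\quad\text{by}\quad(y_a+2\tau e_a,\ u_a+\tau e_a,\ h_a+\tau^2).$$
Each inequality gains at least $\tau^2/2=\delta$. By Lemma 1.1 the new family is interpolated by mappings $F_j$. These are nonexpansive, so each original $u_a$ is within $3\tau$ of the value of its mapping at the original $y_a$.

The original data thus form a run of (1.2) with an error at most $3\tau$ in each evaluation. Over $n$ steps, errors and initial data are amplified by at most a number $\Omega$ of polynomial bit length. Hence
$$w_n\le\sqrt{\upsilon_\delta}\le w_n+3\Omega\sqrt{2\delta},$$
and a $\delta$ of polynomial bit length is small enough.

The same comparison bounds the Gram matrix, and $-\delta\le h_a\le\langle y_a,u_a\rangle+\delta$. So the feasible set lies in a ball. It also contains a ball centred at a small multiple of the identity matrix, with $h=0$. Both radii and this centre have polynomial bit length. The ellipsoid method [10] now computes $\upsilon_\delta$ to the required polynomial number of digits in polynomial time. ∎

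**Theorem 2.3.** *Consider any scheme (1.2) and any $L>0$.*

(a) *For $\lambda\ge1$,*
$$w_n(L)\le w_n(\lambda L)\le\big(\sqrt\lambda+\sqrt{\lambda-1}\big)^{2mn}w_n(L).$$
*Without gradient labels, the factor may be replaced by $(2\lambda-1)^{mn}$. In particular, $\rho$ is continuous and nondecreasing on $(0,\infty)$.*

(b) *If $\rho=\rho(L)>0$, there are a Hilbert space, an orthogonal operator $S$ on it, and an $L$-orbit*
$$(x_n,y_n,u_n)=\rho^nS^n(X,Y,U),\qquad\|X\|=1.$$
*The nodes with $n\in\mathbb Z$ satisfy (1.3) and (1.4), with numbers of the form $h_{(n,i)}=\rho^{2n}h_i$.*

The factors in (a) are the classical Bernstein–Walsh factors for polynomials of degree $mn$ on an interval and on a disc. The second is attained by $x_{n+1}=x_n-2Fx_n$ with $L=1$. The proof of (b) uses the device of summing all time shifts of a trajectory, which appears in [8,12,15].

**Proof.** (a) Assume $L=1$ and $\lambda>1$. Apply Lemma 1.4 with $1-s^2=1/\lambda$. On a $\lambda$-orbit the last term of (1.6) is nonpositive, by Lemma 1.2. Letting $w\downarrow w_n(1)$ gives $w_n(\lambda)\le\theta^{-mn}w_n(1)$, where
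$$\theta^{-1}=\frac{1+s}{1-s}=\big(\sqrt\lambda+\sqrt{\lambda-1}\big)^2.$$
Without gradient labels, take $1-s=1/\lambda$, which gives $\theta^{-1}=2\lambda-1$.

(b) First, the sums $\sum_n\rho^{-2n}\|x_n\|^2$ are unbounded over $L$-orbits with $\|x_0\|\le1$. Indeed, suppose that they were at most $c$. Then $\rho^{-2n}\|x_n\|^2\le c\rho^{-2k}\|x_k\|^2$ for $k\le n$. Summing over $k$ would give $(n+1)\rho^{-2n}w_n^2\le c^2$, contrary to $w_n\ge\rho^n$.

After rescaling, we obtain a sequence of numbers $r\downarrow\rho$ and corresponding $L$-orbits with $\sum_nr^{-2n}\|x_n\|^2=1$ and $\|x_0\|\to0$. Extend each orbit by zero to negative times. Let $S$ be the left shift of $\ell^2(\mathbb Z;H)$, and put
$$X=(r^{-n}x_n)_n,\quad Y=(r^{-n}y_n)_n,\quad U=(r^{-n}u_n)_n,\quad h_i=\sum_nr^{-2n}h_{(n,i)}.$$
These are uniformly bounded, since $y_n$ and $u_n$ are bounded by a fixed multiple of $\|x_n\|$ and $0\le h_a\le\langle y_a,u_a\rangle$. Moreover,
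$$\|X\|=1,\qquad Y=\mathsf CX+\mathsf DU,\qquad\|rSX-\mathsf AX-\mathsf BU\|=r\|x_0\|.$$
Multiply the inequality between the nodes $(n+k,i)$ and $(n+l,j)$ by $r^{-2n}$, and sum over $n$. The result is the same inequality between $(r^kS^kY^i,r^kS^kU^i,r^{2k}h_i)$ and $(r^lS^lY^j,r^lS^lU^j,r^{2l}h_j)$. The inequalities involving $*$ are obtained in the same way.

Pass to a Hilbert space ultraproduct along this sequence. All the inequalities persist with $r=\rho$, and now $\rho SX=\mathsf AX+\mathsf BU$. Lemma 1.1 supplies the mappings. ∎

We now turn to the alternative. For given mappings, write one step of (1.2) as $x_{n+1}=\Phi x_n$.

**Theorem 2.4.** *Suppose that $\mathsf A$ has spectral radius less than $1$. Then there is $L^*\in(0,\infty]$ with the following properties.*

(i) *If $L<L^*$, then $\rho(L)<1$. Linear convergence is proved by a Lyapunov function of the form (2.12), certified by (1.5). Moreover, for mappings of this class, every sequence satisfying*
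$$\|x_{n+1}-\Phi x_n\|\le\beta_n(1+\|x_n\|),\qquad\beta_n\to0,$$
*converges strongly to $0$.*

(ii) *If $L=L^*<\infty$, then $\rho(L)=1$. Every $L$-orbit grows at most polynomially, and some $L$-orbit has constant nonzero norm.*

(iii) *If $L>L^*$, there is a nonzero periodic $L$-orbit in a finite-dimensional space.*

**Proof.** As $L\downarrow0$, we have $w_n(L)\to\|\mathsf A^n\|$ for each $n$. So $L^*=\sup\{L:\rho(L)<1\}$ is positive.

For $L<L^*$, choose $N$ with $w_N(L)<1/2$. The proof of Corollary 2.2(a) gives the Lyapunov function, with $\bar r=2^{-1/N}$. Since $\Phi$ is Lipschitzian and $\Phi0=0$, a perturbed sequence satisfies
$$\|x_{n+N}-\Phi^Nx_n\|=o(1)(1+\|x_n\|).$$
Hence $\|x_{n+N}\|\le\frac34\|x_n\|+o(1)$ for large $n$, which proves (i).

If $L^*<\infty$, continuity gives $\rho(L^*)=1$. Then (ii) follows from Theorems 2.1 and 2.3(b).

To prove (iii), take $H,S,X,Y,U,h_i$ from Theorem 2.3(b) at $L^*$. Since $SX=\mathsf AX+\mathsf BU$, we have $X=\sum_{l\ge1}\mathsf A^{l-1}\mathsf BS^{-l}U$. Therefore $U\ne0$ and
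$$Y=\sum_{l\ge0}G_lS^{-l}U,\qquad G_0=\mathsf D,\quad G_l=\mathsf C\mathsf A^{l-1}\mathsf B\ \ (l\ge1).\tag{2.13}$$
The matrices $G_l$ decay exponentially. We shall make this orbit periodic while keeping equal outputs equal and distinct outputs well separated. In statements about pairs of nodes, the indices $i,j$ may also be $*$, with $U^*=Y^*=0$.

*Step 1. A periodic model.* Choose integers $\tau_i$ such that the vectors $\bar U^i=S^{\tau_i}U^i$ coincide whenever they lie on the same orbit of $S$. Put $\bar Y^i=S^{\tau_i}Y^i$. Let $p\ge1$ be a common period of those $U^i$ that are periodic under $S$. Let $P$ be the orthogonal projection onto $\ker(S^p-I)$, and put $P'=I-P$. Both projections commute with $S$.

Let $N$ be a large multiple of $p$, and put $\tilde H=PH\oplus H^{2N}$. Index the slots of $H^{2N}$ modulo $2N$. Let $\tilde S$ act as $S$ on $PH$ and move slot $t$ to slot $t-1$. Then $\tilde S$ is orthogonal and $\tilde S^{2N}=I$.

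For $k\in\mathbb Z$, define an isometry $J_k:H\to\tilde H$ as follows. The first component of $J_kv$ is $Pv$. For $k\le t<k+N$, slot $t$ contains $N^{-1/2}S^tP'v$. The other slots are zero. Directly from this definition, $\tilde SJ_k=J_{k-1}S$, and
$$\langle J_kv,J_lv'\rangle=\langle Pv,Pv'\rangle+\Big(1-\frac{|k-l|}N\Big)\langle P'v,P'v'\rangle\qquad(|k-l|\le N).\tag{2.14}$$
Consequently $\|J_k-J_l\|\le2\sqrt{|k-l|/N}$ for all $k,l$. Define the $2N$-periodic sequences
$$\tilde u_n^i=\tilde S^nJ_{\tau_i}U^i,\qquad\tilde y_n^i=\tilde S^nJ_{\tau_i}Y^i.$$
After applying a power of $\tilde S$, any two of their nodes take the form
$$J_{-k}S^k(\bar Y^i,\bar U^i),\qquad J_0(\bar Y^j,\bar U^j),\qquad|k|\le N.\tag{2.15}$$

*Step 2. The model satisfies (1.3) and (1.4) for $L^*$, with the same $h_i$.* Fix $i,j$ of the same label. The inequality between $S^k(\bar Y^i,\bar U^i)$ and $(\bar Y^j,\bar U^j)$ can be written as
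$$c+b(k)+b'(k)\ge0.$$
Here $c$ collects the terms that involve one node only. The terms $b(k)$ and $b'(k)$ collect the inner products between the $P$-parts and between the $P'$-parts of the two nodes, respectively.

The function $b$ has period $p$. By the mean ergodic theorem for $S^p$, the averages of $b'$ over $k,k+p,k+2p,\dots$ tend to zero. Hence $c+b(k)\ge0$. Taking a convex combination, we get
$$c+b(k)+(1-|k|/N)\,b'(k)\ge0.$$
By (2.14), this is the required inequality for the pair (2.15).

*Step 3. Separation of the outputs.* Fix $\beta>0$. We show that, for large $N$, any two outputs $\tilde u_a,\tilde u_b$ are either equal or at distance at least $\beta N^{-1/2}$.

Put $\Delta=S^k\bar U^i-\bar U^j$. The squared distance of the outputs in (2.15) is
$$\|P\Delta\|^2+\Big(1-\frac{|k|}N\Big)\|P'\Delta\|^2+\frac{|k|}N\big(\|P'U^i\|^2+\|P'U^j\|^2\big).\tag{2.16}$$
If $P'U^i=P'U^j=0$, this takes finitely many values, independent of $N$, and the claim is clear.

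Otherwise, choose $k_0$, independent of $N$, so that the last term is at least $\beta^2/N$ for $|k|\ge k_0$. For $|k|<k_0$ and $N\ge2k_0$, expression (2.16) is at least $\|\Delta\|^2/2$. This settles the finitely many remaining cases with $\Delta\ne0$.

If $\Delta=0$, the choice of the $\tau_i$ gives $\bar U^i=\bar U^j=S^k\bar U^i$. This vector is not in $PH$, so it is not periodic. Thus $k=0$, and (2.16) vanishes.

*Step 4. Correction of the inputs.* Put
$$x'_n=\sum_{l\ge1}\mathsf A^{l-1}\mathsf B\tilde u_{n-l},\qquad y'_n=\mathsf Cx'_n+\mathsf D\tilde u_n.$$
These periodic sequences satisfy the linear equations of (1.2) exactly. By (2.13),
$$y'^{\,i}_n-\tilde y_n^i=\tilde S^n\sum_{l\ge0}\sum_{j=1}^m(G_l)_{ij}(J_{\tau_j+l}-J_{\tau_i})S^{-l}U^j.$$
The norm of this vector is at most $c_1N^{-1/2}$, where $c_1>0$ does not depend on $N$.

Consider two nodes whose outputs are at distance $\sigma$. Replacing $\tilde y$ by $y'$ costs at most $2c_1N^{-1/2}\sigma$ in (1.3), and half as much in (1.4). Replacing $L^*$ by $L$ gains $(1/L^*-1/L)\sigma^2$ in (1.3), and half as much in (1.4). Apply Step 3 with
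$$\beta=\frac{2c_1}{1/L^*-1/L}.$$
For large $N$, the gain then covers the cost for every pair.

So $(y',\tilde u)$ satisfies the conditions of Lemma 1.1 for $L$. Apply that lemma in the span of the vectors $\tilde u_n^i$, which has dimension at most $2mN$. Then $(x'_n)$ is a periodic $L$-orbit. It is nonzero because $\tilde u\ne0$. ∎

**Corollary 2.5.** *Suppose that $\mathsf A$ has spectral radius less than $1$, and that the matrices and $L$ are rational. There is a procedure which stops whenever $L\ne L^*$ and decides whether all $L$-orbits converge strongly to $0$.*

**Proof.** For $n=1,2,\dots$, test whether $w_n(L)<1$, and whether some $L$-orbit has $x_n=x_0\ne0$. By Lemma 1.1 both tests are semialgebraic statements about a Gram matrix and the numbers $h_a$. They are therefore decidable by Tarski's theorem. By Theorem 2.4, one of them eventually succeeds. ∎

**Remark 2.6.** The exceptional value in Theorem 2.4 cannot be removed. Let $\mathsf B$ be a plane rotation through an irrational multiple of $\pi$, and consider
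$$x_{n+1}=\mathsf B(Fx_n^1,Fx_n^2),$$
with either kind of label. Then $\rho(L)=L$, so $L^*=1$. On a periodic $1$-orbit we must have $\|Fx_n^i\|=\|x_n^i\|$. Cocoercivity then forces $Fx_n^i=x_n^i$. Thus $x_n=\mathsf B^nx_0$, and periodicity gives $x_0=0$. At $L=1$ there is neither convergence nor a nonzero periodic orbit.

**Remark 2.7.** Consider the heavy-ball method
$$x_{n+1}=x_n-\gamma\nabla f(x_n)+\beta(x_n-x_{n-1}),\qquad|\beta|<1,\quad0<\gamma\mu<2(1+\beta),$$
on $\mu$-strongly convex functions. Substituting $\nabla f=\mu I+F$ gives a scheme to which Theorem 2.4 applies. A nonzero periodic orbit is not constant, because the minimizer is unique.

Hence, for every smoothness constant with at most one exception, the method has a certified quadratic Lyapunov function or a cycle. This answers the question of [9] away from the critical constant, provided that Lyapunov functions may use any finite number of iterates. We make no claim about the two-iterate Lyapunov functions used in the computations of [9].

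Likewise, for schemes (1.2) in which $\mathsf A$ has spectral radius less than $1$, failure of convergence forces a nonzero periodic orbit after an arbitrarily small increase of $L$. By Remark 2.6 the increase can be necessary. This addresses the question of [7] for these schemes.
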